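# A Trimming-Free Proof of the Converse for Positional Identifiability under Hybrid Graph Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph positional encoding can localize only as many nodes as it has distinct codes. For the hybrid of anchor distances and quantized spectral energy, Yan et al. (2026a) bound this number by trimming: they split the vertices at an energy threshold, estimate how many lie above it, and count the cells available below it. We prove their theorem at full strength by summing Bernoulli's inequality over the codes. The proof has no exceptional vertex set, tail estimate, or lattice-point count, and it gives a stronger inequality with a real parameter that can be optimized in closed form. Changing the weight in the same sum also recovers and sharpens the simplex-refined converse of Yan et al. (2026c).

## 1 Introduction

Graph neural networks and graph Transformers use positional encodings to tell nodes apart. Common choices record distances to reference nodes (You et al., 2019; Li et al., 2020) or functions of Laplacian eigenvectors (Lim et al., 2023). At finite resolution, several nodes may receive the same code.

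Yan et al. (2026a) quantify this loss for a hybrid code $F$ on an $n$-vertex graph. The code consists of an anchor-distance profile, which takes $D$ values, and $m$ spectral energies quantized with step $\eta$. Their main result, Theorem 4, states that for every $L>0$,

$$
|\operatorname{Im}(F)|\le D\left(\left\lceil \frac L\eta\right\rceil+1\right)^m+\frac{mn}{L},
$$

and deduces a lower bound on localization error.

The two terms suggest two kinds of vertices, those of low energy and those of high energy. Both the original proof and its refinement (Yan et al., 2026c) make this distinction and give a separate argument for each kind.

**Motivation:** *Can both terms be obtained from one estimate that treats all codes alike?*

They can. Write a code as $(t,z)$, where $t$ is the distance profile and $z\in\mathbb Z_{\ge0}^m$ is the spectral part, and let $|z|=z_1+\dots+z_m$. For any real $q\ge1$,

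$$
|\operatorname{Im}(F)|\;\le\sum_{(t,z)\in\operatorname{Im}(F)}\left[\left(1-\frac1q\right)^{|z|}+\frac{|z|}{q}\right]\;\le\;Dq^m+\frac{mn}{q\eta}.
$$

The first step is Bernoulli's inequality. The second sums a geometric series and uses that the total energy is $mn$. Setting $q=\lceil L/\eta\rceil+1$ gives the theorem.

**Outline & Primary Contributions:**

1. We prove the converse of Yan et al. (2026a) for all admissible parameters by one summation, using none of their lemmas.
2. The resulting bound needs no rounding, and optimizing it gives a converse with no auxiliary parameter.
3. With a different weight, the same summation improves the simplex-refined converse of Yan et al. (2026c).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 compares the proofs.

## 2 Literature Review

The relevant work falls into three groups: converses for hybrid encodings, guessing from deterministic observations, and weighted counting.

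### 2.1 Converses for Hybrid Encodings

Yan et al. (2026b) cast node localization as a question about the image of an observation map. For unnormalized energies, which lie in $[0,1]^m$, they count all quantization cells of the cube. Yan et al. (2026a) scale the energies by $n$ and control the enlarged range by trimming each coordinate. Yan et al. (2026c, Theorem 1) trim the sum of the coordinates instead. This replaces the box by a simplex, and the factor $(\lceil L/\eta\rceil+1)^m$ by $\binom{\lfloor L/\eta\rfloor+m}{m}$.

### 2.2 Guessing from Deterministic Observations

The best probability of guessing a uniform input from a deterministic output is the number of attained outputs divided by the number of inputs. This fact is standard in quantitative information flow (Smith, 2009) and appears as Lemma 1 of Yan et al. (2026a). A converse needs only the upper bound, which we prove directly.

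### 2.3 Weighted Counting

Bounding a count by an exponentially weighted sum that factors is a classical device, often called Rankin's trick (Rankin, 1938). Products of geometric distributions are used to count integer points by Barvinok and Hartigan (2010). The principle that many distinct objects must have a large total size underlies the phrase count of Lempel and Ziv (1976) and the bound on one-to-one codes of Alon and Orlitsky (1994).

### 2.4 Relation to Our Work

The model, the theorem, and the observation that total energy is the only spectral input needed are due to Yan et al. (2026a). Their proof and that of Yan et al. (2026c) are the only earlier ones we know. Geometric weights are also not new. Our contribution is to pair such a weight with the linear energy constraint through Bernoulli's inequality, which makes trimming unnecessary.

## 3 Problem Formulation

We use the setting of Yan et al. (2026a). Let $G=(V,E)$ be a finite connected simple undirected graph on $n$ vertices, with shortest-path distance $d_G$. For anchors $\mathcal A=(a_1,\dots,a_k)$, put

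$$
d_{\mathcal A}(v):=\bigl(d_G(v,a_1),\dots,d_G(v,a_k)\bigr),\qquad
D:=\bigl|\{d_{\mathcal A}(v):v\in V\}\bigr|. \tag{1}
$$

Fix an orthonormal eigenbasis $\phi_1,\dots,\phi_n$ of the normalized Laplacian, in order of nondecreasing eigenvalue. For $m\in\{1,\dots,n-1\}$ and $\eta>0$, the spectral code and the hybrid observation map are

$$
Z(v):=\left(\left\lfloor \frac{n\phi_j(v)^2}{\eta}\right\rfloor\right)_{j=2}^{m+1}\in\mathbb Z_{\ge0}^m,
\qquad
F(v):=\bigl(d_{\mathcal A}(v),Z(v)\bigr). \tag{2}
$$

With $G$ and $\mathcal A$ fixed, a source $v_\star$ is drawn uniformly from $V$, and a reconstruction rule sees only its code. The optimal localization error is

$$
\operatorname{Err}^*(F):=\min_{s:\operatorname{Im}(F)\to V}\mathbb P\bigl(s(F(v_\star))\ne v_\star\bigr). \tag{3}
$$

Throughout, $|z|$ is the coordinate sum of $z\in\mathbb Z_{\ge0}^m$, and $0^0=1$.

## 4 Theoretical Analysis

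We first state the converse and its optimized form, and then turn to the simplex refinement. Appendix A contains the proofs.

### 4.1 Geometric weights and normalized converse

**Theorem 1.** *For all $G,\mathcal A,m,\eta$ as in Section 3 and every real $q\ge1$,*

$$
|\operatorname{Im}(F)|\le Dq^m+\frac{mn}{q\eta}. \tag{4}
$$

*In particular, for every $L>0$,*

$$
|\operatorname{Im}(F)|\le D\left(\left\lceil \frac L\eta\right\rceil+1\right)^m+\frac{mn}{L}. \tag{5}
$$

*Moreover, $\operatorname{Err}^*(F)\ge 1-|\operatorname{Im}(F)|/n$, and hence*

$$
\operatorname{Err}^*(F)\ge 1-\frac Dn\left(\left\lceil \frac L\eta\right\rceil+1\right)^m-\frac mL. \tag{6}
$$

Inequalities (5) and (6) are Theorem 4 of Yan et al. (2026a), with the same hypotheses and constants. Because $q$ is real, (4) can be optimized exactly.

**Corollary 2 (Threshold-free form).** *If $0<\eta\le1$, then*

$$
\operatorname{Err}^*(F)\ge 1-(m+1)\left(\frac{D}{n\eta^m}\right)^{1/(m+1)}. \tag{7}
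$$

For fixed $m$ and $\eta\le1$, the error therefore tends to one whenever $D\eta^{-m}=o(n)$.

### 4.2 Simplex-refined converse

The proof of Theorem 1 works with any nonnegative weight $w$ satisfying $w(i)+i/q\ge1$ for all integers $i\ge0$. The geometric weight is convenient because it factors over coordinates. The smallest admissible weight, $\max\{1-i/q,0\}$, gives a better bound at the cost of one binomial count. Theorem 1 does not depend on this refinement.

**Proposition 3.** *For $L>0$ and $q=\lfloor L/\eta\rfloor+1$,*

$$
|\operatorname{Im}(F)|\le \frac{q+m}{q(m+1)}\,D\binom{\lfloor L/\eta\rfloor+m}{m}+\frac{mn}{q\eta}. \tag{8}
$$

Since $q+m\le q(m+1)$ and $q\eta>L$, this implies the bound $D\binom{\lfloor L/\eta\rfloor+m}{m}+mn/L$ of Yan et al. (2026c). The additional factor in the first term tends to $1/(m+1)$ as $L/\eta\to\infty$.

## 5 Comparison of Proofs

Table 1 lists the steps of the three arguments for the image-size bound. All three use the total energy $mn$.

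| Step | Box trimming (Yan et al., 2026a) | Simplex trimming (Yan et al., 2026c) | Theorem 1 |
|---|---|---|---|
| Split the vertices | by largest coordinate | by coordinate sum | not needed |
| Apply the energy constraint | $m$ tail bounds and a union bound | one tail bound | Bernoulli's inequality |
| Bound the spectral factor | count cells in a box | count cells in a simplex | geometric series |
| Recombine the two vertex classes | needed | needed | not needed |

Table 1: Steps in the proofs of the image-size bound.

A trimming proof must choose a region of energy space, bound the number of vertices outside it, and determine which cells it meets after quantization. The proof of Theorem 1 chooses no region. Its weight is summable over the whole lattice, and the $m$-dimensional sum is the $m$-th power of a one-dimensional one.

We also pass to the error bound by counting the outputs of the reconstruction rule, in place of the conditional expectation over fibers in Yan et al. (2026a). This smaller saving is independent of the first and would apply to their proof as well.

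## Limitations

**Size of the simplification.** The trimming proofs are already elementary. The gain here is one uniform estimate in place of a two-part argument, together with a stronger conclusion than (5).

**Theory scope.** The bounds use only $D$ and the total energy. We do not claim that Laplacian eigenvectors attain them, and we prove no achievability result.

**Quantization.** Like the original theorem, our results concern the fixed-step quantizer in (2). They do not address the relative quantizer in the experiments of Yan et al. (2026a).

## References

- Noga Alon and Alon Orlitsky. 1994. A lower bound on the expected length of one-to-one codes. *IEEE Transactions on Information Theory*, 40(5):1670–1672.
- Alexander Barvinok and John Hartigan. 2010. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45(2):252–289.
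- Abraham Lempel and Jacob Ziv. 1976. On the complexity of finite sequences. *IEEE Transactions on Information Theory*, 22(1):75–81.
- Pan Li, Yanbang Wang, Hongwei Wang, and Jure Leskovec. 2020. Distance encoding: Design provably more powerful neural networks for graph representation learning. In *Advances in Neural Information Processing Systems*, volume 33.
- Derek Lim, Joshua Robinson, Lingxiao Zhao, Tess Smidt, Suvrit Sra, Haggai Maron, and Stefanie Jegelka. 2023. Sign and basis invariant networks for spectral graph representation learning. In *International Conference on Learning Representations*.
- Robert A. Rankin. 1938. The difference between consecutive prime numbers. *Journal of the London Mathematical Society*, 13:242–247.
- Geoffrey Smith. 2009. On the foundations of quantitative information flow. In *Foundations of Software Science and Computational Structures*, LNCS 5504, pages 288–302.
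- Zimo Yan, Zheng Xie, Chang Liu, Yiqin Lv, Runfan Duan, Yuan Wang, and Bingyao Zeng. 2026a. Information-theoretic limits of positional identifiability under hybrid graph encodings. Manuscript.
- Zimo Yan, Zheng Xie, Chang Liu, Yiqin Lv, and Runfan Duan. 2026b. Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030.
- Zimo Yan, Yifan Li, Hao Li, Zheng Xie, Chang Liu, Zheming Tu, and Yuan Wang. 2026c. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.
- Jiaxuan You, Rex Ying, and Jure Leskovec. 2019. Position-aware graph neural networks. In *Proceedings of the 36th International Conference on Machine Learning*, pages 7134–7143.

## A Proofs for Section 4

We recall each statement and then prove it, in the notation of Section 3.

### A.1 Proof of Theorem 1

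**Theorem 1 (restated).** *For every real $q\ge1$,*

$$
|\operatorname{Im}(F)|\le Dq^m+\frac{mn}{q\eta}
\qquad\text{and}\qquad
\operatorname{Err}^*(F)\ge1-\frac{|\operatorname{Im}(F)|}{n}.
$$

*In particular, (5) and (6) hold for every $L>0$.*

*Proof.* Bernoulli's inequality says that $1\le(1-1/q)^i+i/q$ for every integer $i\ge0$. Apply it with $i=|z|$ and sum over the codes:

$$
\begin{aligned}
|\operatorname{Im}(F)|
&\le\sum_{(t,z)\in\operatorname{Im}(F)}\left[\left(1-\frac1q\right)^{|z|}+\frac{|z|}{q}\right]\\
&\le D\left(\sum_{i\ge0}\left(1-\frac1q\right)^i\right)^{m}+\frac1q\sum_{v\in V}|Z(v)|\\
&\le Dq^m+\frac{mn}{q\eta}.
\end{aligned}
$$

The second line enlarges two sums of nonnegative terms: the first to all $D$ profiles and all $z\in\mathbb Z_{\ge0}^m$, and the second from one vertex per code to all vertices. The third line uses $\lfloor x\rfloor\le x$ and $\sum_v\phi_j(v)^2=1$.

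A reconstruction rule has at most $|\operatorname{Im}(F)|$ possible outputs and can succeed only if $v_\star$ is one of them. Hence $\operatorname{Err}^*(F)\ge1-|\operatorname{Im}(F)|/n$.

Taking $q=\lceil L/\eta\rceil+1$, so that $q\eta>L$, gives (5) and (6). $\square$

### A.2 Proof of Corollary 2

**Corollary 2 (restated).** *If $0<\eta\le1$, then $\operatorname{Err}^*(F)\ge1-(m+1)\bigl(D/(n\eta^m)\bigr)^{1/(m+1)}$.*

*Proof.* Take $q=(n/(\eta D))^{1/(m+1)}$, which is at least $1$ because $\eta D\le n$. Then

$$
\frac{Dq^m}{n}=\frac1{q\eta}=\left(\frac{D}{n\eta^m}\right)^{1/(m+1)},
$$

and Theorem 1 gives $\operatorname{Err}^*(F)\ge1-(m+1)/(q\eta)$. $\square$

### A.3 Proof of Proposition 3

**Proposition 3 (restated).** *For $L>0$ and $q=\lfloor L/\eta\rfloor+1$,*

$$
|\operatorname{Im}(F)|\le\frac{q+m}{q(m+1)}\,D\binom{q-1+m}{m}+\frac{mn}{q\eta}.
$$

*Proof.* Sum the inequality $1\le\max\{1-|z|/q,0\}+|z|/q$ over the codes and enlarge both sums as in Appendix A.1. This gives

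$$
|\operatorname{Im}(F)|\le\frac Dq\sum_{z\in\mathbb Z_{\ge0}^m}\max\{q-|z|,0\}+\frac{mn}{q\eta}.
$$

The remaining sum counts the points $(z,i)\in\mathbb Z_{\ge0}^{m+1}$ with $|z|+i\le q-1$. By stars and bars, their number is

$$
\binom{q+m}{m+1}=\frac{q+m}{m+1}\binom{q-1+m}{m}.
$$

Substituting this value proves the claim. $\square$
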